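\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\TT}{\mathbb T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lev}{\mathrm{lev}}
\allowdisplaybreaks

\title{Tight Uniform-PAC Bounds for Reinforcement Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniform-PAC learning of episodic linear Markov decision processes with dimension $d$, horizon $H$ and arbitrary initial states. He, Zhou and Gu bounded the number of $\epsilon$-suboptimal episodes by $O(d^3H^5\log^4(dH/(\delta\epsilon))/\epsilon^2)$, and this was later improved to $\tilde O(d^3H^4/\epsilon^2)$. We give a polynomial-time algorithm that keeps the latter bound for every $\epsilon\le1$. Once $\epsilon$ is below roughly $(dH)^{-2}$, its bound is
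\[
O\Big(\frac{dH^3\log(1/\epsilon)}{\epsilon^2}\Big(d+\log\frac{H\log(1/\epsilon)}{\delta}\Big)\Big),
\]
with no hidden logarithms. We prove a lower bound that matches this up to an absolute constant whenever $\log(1/\epsilon)\le d$ or $H$ is bounded. The algorithm combines a least-squares estimator that forgets old samples as new information arrives with a value function whose metric entropy does not grow over time.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm is uniform-PAC \cite{dann} if, on one event of probability $1-\delta$, it plays a bounded number of $\epsilon$-suboptimal episodes for every $\epsilon>0$. Such an algorithm converges to optimal behavior and also satisfies PAC and regret bounds. He, Zhou and Gu \cite{flute} obtained the first guarantee of this kind for linear Markov decision processes (MDPs). Their algorithm FLUTE has sample complexity $O(d^3H^5\log^4(dH/(\delta\epsilon))/\epsilon^2)$, and they left lower bounds and optimal algorithms open. The best later bound that we know of is $\tilde O(d^3H^4/\epsilon^2)$, from the analysis of Cert-LSVI-UCB \cite{cert}.

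Regret theory suggests the rate $d^2H^3/\epsilon^2$ \cite{zgs,lsvipp,voql}, but it does not settle the problem. The confidence radii of regret-optimal algorithms grow with the number of episodes, so their analyses give no finite count of mistakes. These analyses also hide several logarithmic factors and do not tell us which of them are necessary. We therefore ask:
\begin{center}
\emph{How many $\epsilon$-suboptimal episodes are unavoidable in a linear MDP, logarithms included?}
\end{center}
Our contributions are the following, where $L=\log(1/\epsilon)$.
\begin{itemize}
\item We propose FADE (Forgetting And bracketeD Estimates), a polynomial-time uniform-PAC algorithm that plays deterministic Markov policies. Its sample complexity is $O(dH^3L(d+\log(HL/\delta))/\epsilon^2)$ for all $\epsilon\le\epsilon_0$, where $\epsilon_0=\tilde\Theta((dH)^{-2})$. For every $\epsilon\le1$, its bound is smaller than that of FLUTE by at least a factor of order $H$.
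\item We prove a lower bound that applies even to algorithms tuned to a single $\epsilon$. For $e^{-d}\le\epsilon\le\epsilon_0$, the two bounds show that the optimal sample complexity is
\[
\Theta\Big(\frac{dH^3\,(d+\log(1/\delta))\,\log(1/\epsilon)}{\epsilon^2}\Big).
\]
For bounded $H$ and all $\epsilon\le\epsilon_0$, it is $\Theta(dL(d+\log(L/\delta))/\epsilon^2)$. Thus one factor $\log(1/\epsilon)$ is necessary, and so is the iterated logarithm that multiplies it.
\end{itemize}

\noindent\textbf{Notation} We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, $x_+=\max\{x,0\}$ and $[x]_{[a,b]}=\min\{\max\{x,a\},b\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $O,\Omega,\Theta$ hide only such constants, and a tilde also hides logarithms.

\section{Related Work}

\subsection{Linear bandits}
Optimistic algorithms use a confidence ellipsoid of squared radius about $d\log T$ \cite{dani,oful}, which cannot be improved for ridge regression under general adaptive designs \cite{lattimore}. Sorting samples into levels of uncertainty goes back to \cite{auer,chu}, and \cite{flute} used it to obtain uniform-PAC bounds. Li, Wang and Zhou \cite{lwz} used contexts of geometrically growing scale to prove an $\Omega(d\sqrt{T\log T})$ regret bound, which \cite{lwcz} matched up to iterated logarithms. Our lower bound adopts their idea of growing scales.

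Variable forgetting factors are classical in adaptive control \cite{fortescue}, and discounted least squares is used in non-stationary bandits \cite{russac}. Its time-uniform concentration is delicate \cite{wu26}, so we prove the inequality that we need. We use forgetting in a stationary problem, to shrink the confidence radius.

\subsection{RL with linear function approximation}
Linear MDPs were introduced in \cite{yang,jin}. LSVI-UCB++ \cite{lsvipp} and VO$Q$L \cite{voql} have regret $\tilde O(d\sqrt{H^3K})$ over $K$ episodes when $K$ is large, matching \cite{zgs} up to logarithms. Recent work reduces the lower-order term to $\tilde O(d^5H^4)$ \cite{zhao26} and proves gap-dependent bounds that grow with $\log K$ \cite{zzx}. Besides \cite{flute,cert}, uniform-PAC bounds are known for model classes of bounded eluder dimension \cite{whg} and for linear $Q^\pi$ with deterministic dynamics \cite{ke}.

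Several ingredients of our upper bound come from this literature. We take variance weights, monotone upper and lower value functions, and the decomposition around $V^*$ from \cite{azar,lsvipp}. Weights that depend on uncertainty come from \cite{zg22}. A double induction over stages and episodes similar to ours appears in \cite{zhao26}. The observation that deep levels can be dropped in a covering argument is from \cite{cert}. Our hard instances adapt the chain of \cite{zgs} and the waiting action of \cite{domingues}; a related testing argument appears in \cite{zzx}.

\section{Preliminaries}

An episodic MDP has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and transition kernels $\PP_h$. A policy is a map $\pi:\mathcal S\times[H]\to\mathcal A$. Its value functions are $Q_h^\pi,V_h^\pi$, and the optimal ones are $Q_h^*,V_h^*$. For a function $V$ on $\mathcal S$, put
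\[
\PP_hV(s,a)=\EE_{s'\sim\PP_h(\cdot|s,a)}V(s'),\qquad \TT_hV=r_h+\PP_hV,\qquad \VV_hV=\PP_hV^2-(\PP_hV)^2 .
\]
We work in the setting of \cite{flute}, with the normalization stated in the form in which it is used there.

\begin{assumption}\label{as}
There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\mu_h$ and unknown $\mathbb R^d$-valued measures $\theta_h$ with $r_h=\langle\phi,\mu_h\rangle$ and $\PP_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$. Moreover $\|\phi\|_2\le1$, $\|\mu_h\|_2\le\sqrt d$, and $\|\int g\,d\theta_h\|_2\le\sqrt d$ whenever $|g|\le1$.
\end{assumption}

Episode $k$ starts in an arbitrary state $s_1^k$, which may depend on the past. The algorithm selects a policy $\pi_k$, possibly at random, and observes its trajectory and rewards. Let $\Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)$ and $N_\epsilon=\sum_{k\ge1}\ind\{\Delta_k>\epsilon\}$.

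\begin{definition}[\cite{dann}]
An algorithm is $(\epsilon,\delta)$-PAC with sample complexity $f$ if $\Pr(N_\epsilon>f)\le\delta$. It is uniform-PAC with sample complexity $f(\epsilon,\delta)$ if $\Pr(\exists\epsilon>0:N_\epsilon>f(\epsilon,\delta))\le\delta$.
\end{definition}

\section{Warm up: Forgetting in Linear Bandits}\label{sec:bandit}

We introduce the estimator in a simpler problem. In round $k$ the agent sees a compact subset $\mathcal D_k$ of the unit ball, which may depend on the past. It picks $x_k\in\mathcal D_k$ and observes $\langle\mu^*,x_k\rangle$ plus conditionally $1$-sub-Gaussian noise, where $\|\mu^*\|_2\le1$. Here $\Delta_k=\max_{x\in\mathcal D_k}\langle\mu^*,x-x_k\rangle$.

\medskip\noindent\textbf{Why ridge regression loses a logarithm.}
A level that accepts samples of uncertainty above $\tau$ can receive about $d\tau^{-2}\log(1/\tau)$ of them. Its squared confidence radius is about $d\log(1/\tau)$. The number of mistakes involves the product of these quantities, so the logarithm appears twice.

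\medskip\noindent\textbf{Key technique.}
We discount the data in proportion to the information in the newest sample. Given inputs $x_t$ and responses $y_t$, start from $\Sigma_0=\lambda I$ and set
\begin{gather}
u_t=\|x_t\|^2_{\Sigma_{t-1}^{-1}},\qquad \gamma_t=1-\frac{u_t}{4d},\qquad \omega_{i,t}=\prod_{j=i}^t\gamma_j,\notag\\
\Sigma_t=\lambda I+\sum_{i\le t}\omega_{i,t}x_ix_i^\top,\qquad w_t=\Sigma_t^{-1}\sum_{i\le t}\omega_{i,t}x_iy_i.\label{eq:forget}
\end{gather}
The discount removes only a constant fraction of the growth of $\log\det\Sigma_t$. It still pulls the squared estimation error down whenever that error exceeds a multiple of $d$.

\begin{lemma}\label{lem:forget}
Let $x_t$ be $\mathcal F_{t-1}$-measurable with $\|x_t\|_2\le1$ and $u_t\le1$. Let $\xi_t$ be a martingale difference sequence, and put $S_t=\sum_{i\le t}\omega_{i,t}\xi_ix_i$.
\begin{itemize}
\item[(a)] For every $N$, $\sum_{t\le N}u_t\le3d\log(1+N/(d\lambda))$.
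\end{itemize}
Suppose that $\sum_tu_t\le\Gamma$ always holds. Let $p\in(0,1)$ and $z\ge8(d+\log((1+\Gamma)/p))$.
\begin{itemize}
\item[(b)] If $\xi_t$ is conditionally $1$-sub-Gaussian, then $\sup_t\|S_t\|_{\Sigma_t^{-1}}\le\sqrt z$ with probability at least $1-p$.
\item[(c)] If $\EE[\xi_t^2|\mathcal F_{t-1}]\le v^2$ and $|\xi_t|\sqrt{u_t}\le\rho$, then $\sup_t\|S_t\|_{\Sigma_t^{-1}}\le v\sqrt z+\rho z$ with probability at least $1-p$.
\end{itemize}
Without forgetting ($\gamma_t\equiv1$), part (a) still holds, and (c) holds for $z\ge1+2\Gamma+8\log(1/p)$.
\end{lemma}

Thus forgetting replaces the potential $\Gamma$ in the squared radius by $d+\log\Gamma$. Algorithm~\ref{alg:bandit} inserts this estimator into the level scheme of \cite{flute}.

\begin{algorithm}[h]
\caption{Multi-level optimism with forgetting}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE For each $l\ge1$, keep a copy $(\Sigma^l,w^l)$ of \eqref{eq:forget} with $\lambda=1$, and let $\beta_l=1+\sqrt{8(d+\log(34dl^3/\delta))}$
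\FOR{round $k=1,2,\dots$}
\STATE Play $x_k\in\arg\max_{x\in\mathcal D_k}\min_{l\le k}\{x^\top w^l+\beta_l\|x\|_{(\Sigma^l)^{-1}}\}$
\STATE Give the sample to the lowest level $l\le k$ with $\|x_k\|_{(\Sigma^l)^{-1}}>2^{-l}$, if there is one
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
With probability at least $1-\delta$, Algorithm~\ref{alg:bandit} satisfies $N_\epsilon\le CdL'(d+\log(L'/\delta))/\epsilon^2$ for all $\epsilon\in(0,1]$, where $L'=\log(ed\log(e/\delta)/\epsilon)$.
\end{theorem}

\section{Tight Uniform-PAC Bounds for Linear MDPs}

\noindent\textbf{Intuition behind FADE}
In an MDP the regression target $V_{h+1}$ depends on the data, and a direct union bound over targets costs at least a factor $d$. To avoid this cost, $V_{h+1}-V^*_{h+1}$ must stay small on a stored sample at all later times. LSVI-UCB++ ensures this by taking the minimum of all earlier estimates, but their number grows without bound.

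FADE takes this minimum only on level $0$, which receives finitely many samples. The result is a coarse bracket $\check Q\le Q^*\le\bar Q$. Levels $l\ge1$ use forgetting, and they refine the estimate inside a thin strip below $\bar Q$. All levels are merged into one weight vector and one bonus. The resulting value functions have an entropy that is independent of time at every resolution. We can then use chaining in place of a single net, which would reintroduce a logarithm.

\medskip\noindent\textbf{Details of FADE}
Let $C_0\ge150$ be a large absolute constant, and set
\begin{gather*}
\iota=\log\frac{C_0dH}\delta,\qquad q=dH\iota^2,\qquad \lambda=\frac1{4dH^2},\qquad \tau_{-1}=\infty,\qquad \tau_l=(C_0q)^{-2^l}\ \ (l\ge0),\\
z_0=dq,\qquad z_l=d+\log\frac{H\log(1/\tau_l)}\delta\ \ (l\ge1),\qquad \beta_l=C_0\sqrt{z_l},\qquad \eta_h=2(H+1-h)\tau_0 .
\end{gather*}
For each stage $h$ and level $l\ge0$, FADE stores a set $\mathcal C_h^l$ of episodes with weights $\omega_i$. Writing $\phi_i=\phi(s_h^i,a_h^i)$, define
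\begin{gather*}
G_h^l=\lambda I+\sum_{i\in\mathcal C_h^l}\omega_i\phi_i\phi_i^\top,\qquad
w_h^l(V)=(G_h^l)^{-1}\sum_{i\in\mathcal C_h^l}\omega_i\phi_i\big[r_h(s_h^i,a_h^i)+V(s_{h+1}^i)\big],\\
\hat\PP_hg=\phi^\top(G_h^0)^{-1}\sum_{i\in\mathcal C_h^0}\omega_i\phi_i\,g(s_{h+1}^i).
\end{gather*}
For $l\ge1$ let $\Sigma_h^l=G_h^l$. The matrix $\Sigma_h^0$ follows $G_h^0$ by rank-one steps, so that its entire history has only $\tilde O(d^2)$ parameters. Episode $k$ uses the levels up to $n_k=\min\{l\ge1:\tau_l\le k^{-2}\}$. The widths and the bonus are the following functions of $(s,a)$:
\begin{equation}\label{eq:bonus}
b_h^l=3\beta_l\|\phi\|_{(\Sigma_h^l)^{-1}},\qquad
B_h=2\max\Big\{\tau_{n_k},\ \max_{0\le l\le n_k}\min\{\tau_{l-1},\,b_h^l-\tau_l\}\Big\}.
\end{equation}

The level $\lev_h(s,a)$ of a pair is $0$ if $b_h^0>\tau_0$. Otherwise it is $\infty$ if $B_h=2\tau_{n_k}$, and such a sample is discarded. In the remaining case it is the smallest $l$ attaining the inner maximum in \eqref{eq:bonus}; then $l\ge1$ and $b_h^l>\tau_l$.

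The functions $\bar V_h,\check V_h,V_h$ are the maxima over actions of $\bar Q_h,\check Q_h,Q_h$, and they vanish at $h=H+1$. Let $D_h=\bar V_h-\check V_h$. Let $\kappa=1$ on pairs of level $0$, and $\kappa=q$ on all others. The variance estimate is
\begin{equation}\label{eq:sigma}
\sigma_h^2=H+2Hb_h^0+\Big[\hat\PP_h\bar V_{h+1}^2-\big([\hat\PP_h\bar V_{h+1}]_{[0,H]}\big)^2\Big]_{[0,H^2]}+\kappa\big[\hat\PP_hD_{h+1}^2\big]_{[0,H^2]} .
\end{equation}
For a pair of finite level $l$, put $\bar\sigma_h=\sigma_h$ if $l=0$, and $\bar\sigma_h=\sigma_h\max\{1,b_h^l/\tau_0\}$ if $l\ge1$. Finally let $u_h=\|\phi/\bar\sigma_h\|^2_{(G_h^l)^{-1}}$. In each episode these functions are evaluated before any of its samples is stored.

\begin{algorithm}[h]
\caption{FADE}\label{alg:mdp}
\begin{algorithmic}[1]
\STATE Set $\mathcal C_h^l=\emptyset$, $\Sigma_h^0=\lambda I$, $\bar Q_h\equiv H$ and $\check Q_h\equiv0$ for all $h\in[H]$, $l\ge0$
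\FOR{episode $k=1,2,\dots$}
\WHILE{some $(\Sigma_h^0)^{-1/2}G_h^0(\Sigma_h^0)^{-1/2}$ has a unit eigenvector $\mathbf e$ with eigenvalue above $2$}
\STATE $\Sigma_h^0\leftarrow\Sigma_h^0+\mathbf v\mathbf v^\top$, where $\mathbf v=(\Sigma_h^0)^{1/2}\mathbf e$\label{ln:rank}
\ENDWHILE
\FOR{stage $h=H,\dots,1$}
\IF{$k=1$ or Line~\ref{ln:rank} was executed in this episode (a \emph{refresh})}
\STATE $\bar Q_h\leftarrow\min\{\bar Q_h,[\phi^\top w_h^0(\bar V_{h+1})+b_h^0]_{[0,H]}\}$
\STATE $\check Q_h\leftarrow\max\{\check Q_h,[\phi^\top w_h^0(\check V_{h+1})-b_h^0]_{[0,H]}\}$
\ENDIF
\STATE Let $w_h$ minimize $F(w)=\max_{0\le l\le n_k}\|w-w_h^l(V_{h+1})\|_{\Sigma_h^l}/\beta_l$ over $\|w\|_2\le2H\sqrt d$, up to additive error $1$\label{ln:min}
\STATE $Q_h\leftarrow[\phi^\top w_h+B_h]_{[(\bar Q_h-\eta_h)_+,\ \bar Q_h]}$
\ENDFOR
\STATE Play the policy $\pi_k(s,h)\in\arg\max_aQ_h(s,a)$ from $s_1^k$
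\FOR{each stage $h$ with $l=\lev_h(s_h^k,a_h^k)<\infty$}
\STATE Add $k$ to $\mathcal C_h^l$ with weight $\bar\sigma_h(s_h^k,a_h^k)^{-2}$
\STATE If $l\ge1$, multiply all weights in $\mathcal C_h^l$, including the new one, by $1-u_h(s_h^k,a_h^k)/(4d)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, let $C_0$ be a sufficiently large absolute constant, and let $\delta\in(0,1)$. With probability at least $1-\delta$, FADE satisfies, for all $\epsilon\in(0,H]$,
\begin{equation}\label{eq:main}
N_\epsilon\le C\,\frac{dH^3L_\epsilon}{\epsilon^2}\Big(d+\log\frac{HL_\epsilon}\delta\Big)+C\,\frac{d^3H^4\chi^4}{\epsilon}\min\Big\{1+\frac1\epsilon,\ dH\chi\Big\},
\end{equation}
where $L_\epsilon=\log(dH^2\iota/\epsilon)$ and $\chi=\iota+\log(H/\epsilon)$. In particular, for all $\epsilon\le\epsilon_0:=(dH)^{-2}\iota^{-5}$,
\begin{equation}\label{eq:small}
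N_\epsilon\le C\,\frac{dH^3\log(1/\epsilon)}{\epsilon^2}\Big(d+\log\frac{H\log(1/\epsilon)}\delta\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:regret}
For $\epsilon\le1$, the bound \eqref{eq:main} is at most $O(d^3H^4\chi^4/\epsilon^2)$. This improves on \cite{flute} by a factor $H$ and agrees with \cite{cert} up to logarithms. For $\epsilon\le\epsilon_0$, the gains over these two bounds are $dH^2$ and $dH$, apart from logarithms. The proof also shows that, for all $K$ and with $L''=\log(dH\iota K)$,
\[
\textstyle\sum_{k\le K}\Delta_k\le C\sqrt{dH^3KL''\,(d+\log(HL''/\delta))}+\tilde O(d^4H^5).
\]
\end{remark}

\paragraph{Computational complexity}
Episode $k$ uses $O(\log\log(k+2))$ levels. The function $F$ is convex and $\sqrt k$-Lipschitz, so $O(dH^2k)$ projected subgradient steps carry out Line~\ref{ln:min}. Value functions are evaluated only at visited states. Hence episode $k$ takes time polynomial in $d,H,|\mathcal A|,k$ and $\iota$.

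\medskip
The next theorem shows how far \eqref{eq:small} is optimal.

\begin{theorem}\label{thm:lower}
Let $d\ge96$, $H\ge2$, $\delta\le1/16$, $\epsilon\le10^{-5}$ and $L=\log(1/\epsilon)$. Suppose that an algorithm is $(\epsilon,\delta)$-PAC with sample complexity $f$ for every MDP satisfying Assumption~\ref{as} and every fixed sequence of initial states. Then
\[
f\ge c\,\frac{dH^2}{\epsilon^2}\max\Big\{H\min\{d,L\}\Big(d+\log\frac1\delta\Big),\ L\Big(d+\log\frac L\delta\Big)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge96$, $H\ge2$, $\delta\le1/16$ and $\epsilon\le\epsilon_0$. The optimal uniform-PAC and $(\epsilon,\delta)$-PAC sample complexities are both
\[
\Theta\Big(\frac{dH^3L}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)\ \text{ if }L\le d,\qquad
\Theta\Big(\frac{dL}{\epsilon^2}\Big(d+\log\frac L\delta\Big)\Big)\ \text{ if }H=O(1).
\]
\end{corollary}
\begin{proof}
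We have $\epsilon_0\le10^{-5}$, and $\log(HL)\le2L\le2d$ in the first case. Compare \eqref{eq:small} with Theorem~\ref{thm:lower}.
\end{proof}

In these ranges, a guarantee for all accuracies costs only a constant factor more than a guarantee for one.

\section{Proof Outline}

\noindent\textbf{Step 1: The value functions have bounded entropy.}
Level $l$ stores at most $\tau_l^{-C}$ samples, and the levels above $l$ change the bonus by at most $2\tau_l$. Hence all value functions that FADE can ever produce have a $\tau_0^j$-net of logarithmic size $O(dqj^2)$ (Lemmas~\ref{lem:levels} and~\ref{lem:cover}).

\medskip\noindent\textbf{Step 2: Radii without $\log(1/\tau_l)$ are valid.}
Write $V=V^*+(f_1-V^*)+\sum_j(f_{j+1}-f_j)$, with $f_j$ in the $j$-th net. The first term is a fixed function. The bracket and the factor $q$ in \eqref{eq:sigma} give the second term a normalized variance of $O(1/q)$, which pays for its union bound. The remaining terms decay geometrically. Lemma~\ref{lem:forget} then gives the radius $O(\sqrt{z_l})$ (Lemma~\ref{lem:conf}).

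\medskip\noindent\textbf{Step 3: From bonuses to a count of episodes.}
Take any $m$ episodes with gap above $\epsilon$. Levels with $\tau_{l-1}\le\epsilon/(8H)$ account for at most $m\epsilon/2$ of their total gap. The potentials of the other levels grow geometrically and sum to $O(dL_\epsilon)$ per stage. The total variance is $O(mH^2)$ up to lower-order terms. Cauchy--Schwarz then bounds $m\epsilon$ by a multiple of $\sqrt{mH^3dL_\epsilon z_l}$ plus lower-order terms, where $l$ is the last of these levels.

\section{Conclusion and Future Work}

For $\epsilon\le\epsilon_0$, we determined the uniform-PAC sample complexity of linear MDPs up to an absolute constant when $\log(1/\epsilon)\le d$ or $H$ is bounded. Two gaps remain. For $\epsilon>\epsilon_0$, the second term of \eqref{eq:main} can dominate. When $\log(1/\epsilon)\gg d$ and $H$ is large, our bounds differ by a factor of at most $O(H\log H)$, because our hard instances pass only $O(d)$ scales through transitions of rank $d$. The lower bound also relies on varying initial states and on deterministic policies, both of which are part of the model of \cite{flute}. It does not address a fixed initial state or stochastic policies.

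\appendix

\section{Proof of Theorem~\ref{thm:bandit}}

Whenever we apply Lemma~\ref{lem:forget}(b) or (c) to a level, a round in which that level receives no sample is given the input $x_t=0$.

Suppose that level $l$ holds $N$ samples. Each has $4^{-l}<u_t\le1$, so Lemma~\ref{lem:forget}(a) gives $N4^{-l}\le3d\log(1+N/d)\le3\sqrt{dN}$. Hence $N\le9d\,16^l$. Substituting this back gives $\sum_tu_t\le16dl$ and $N\le16dl4^l$.

Apply Lemma~\ref{lem:forget}(b) with $p=\delta/(l(l+1))$. Since $w^l-\mu^*=(\Sigma^l)^{-1}(S-\mu^*)$, with probability at least $1-\delta$ we have $\|w^l-\mu^*\|_{\Sigma^l}\le\beta_l$ for all levels and rounds. Optimism then gives $\Delta_k\le2\beta_l\|x_k\|_{(\Sigma^l)^{-1}}$ for every $l\le k$.

Let $l_*$ be the least $l$ with $2\beta_l2^{-l}\le\epsilon$. Then $2^{l_*}\le4\beta_{l_*}/\epsilon$, which implies $l_*\le CL'$. A round $k\ge l_*$ with $\Delta_k>\epsilon$ is stored in a level $l\le l_*$. Therefore
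\[
N_\epsilon\le l_*+\sum_{l\le l_*}16dl4^l\le Cdl_*\beta_{l_*}^2/\epsilon^2,
\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A subscript $k$ denotes the value of a quantity when $\pi_k$ is chosen. The following four lemmas are proved in Appendix~\ref{app:lemmas}. In the first three lemmas and their proofs, $C$ does not depend on $C_0$. After that $C_0$ is fixed, and $C$ may depend on it.

\begin{lemma}\label{lem:levels}
On every history, a pair of finite level $l$ has $u\le1$ and satisfies
\begin{align}
&b^0\le5\beta_0\sigma\sqrt u,\qquad b^0\le\frac{125H^2\beta_0^2u}{\tau_0},\qquad \frac{\sqrt u}{\bar\sigma}\le\frac1{6H\beta_0}&&\text{if }l=0,\label{eq:l0}\\
&B\le\min\{2\tau_{l-1},\,6\beta_l\sigma\sqrt u\},\qquad \beta_l^2u\le\tau_0^2,\qquad \frac{\sqrt u}{\bar\sigma}\le\frac{\tau_0}{3H\beta_l}&&\text{if }l\ge1.\label{eq:l1}
\end{align}
Moreover $|\mathcal C_h^l|\le\tau_l^{-C}$, and the values $u$ of its samples sum to at most $\Gamma_l=Cd\log(1/\tau_l)$.
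\end{lemma}

\begin{lemma}\label{lem:cover}
Let $\mathcal V$ be the set of all functions $\bar V_{k,h},\check V_{k,h},V_{k,h}$ that FADE can produce on any history. For each $j\ge1$, it has a $\tau_0^j$-net $\mathcal N_j\subseteq\mathcal V$ in the supremum norm with $\log|\mathcal N_j|\le Cdqj^2$.
\end{lemma}

\begin{lemma}\label{lem:conf}
Let $C_0$ be large enough. With probability at least $1-\delta/2$, for all $k,h$ and at every pair $(s,a)$,
\begin{gather}
\TT_h\check V_{k,h+1}-2b_{k,h}^0\le\check Q_{k,h}\le Q_h^*\le Q_{k,h}\le\TT_hV_{k,h+1}+2B_{k,h},\label{eq:sandwich}\\
\tfrac12\varsigma_{k,h}^2\le\sigma_{k,h}^2\le4\varsigma_{k,h}^2,\quad\text{where}\quad\varsigma_{k,h}^2=H+Hb_{k,h}^0+\VV_h\bar V_{k,h+1}+\kappa\,\PP_hD_{k,h+1}^2.\label{eq:valid}
\end{gather}
\end{lemma}

Let $\EE_k$ be the expectation over the trajectory of episode $k$, given the past and $s_1^k$. For a finite set $\mathcal K$ of episodes and functions $Y_{k,h}$ on $\mathcal S\times\mathcal A$, write
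\[
\mathsf E[Y]=\sum_{k\in\mathcal K}\sum_{h=1}^H\EE_k\,Y_{k,h}(s_h^k,a_h^k).
\]
Put $\Psi_0=d\iota z_0=d^3H\iota^3$, and $\Psi_l=dz_l\log(1/\tau_l)$ for $l\ge1$.

\begin{lemma}\label{lem:pot}
With probability at least $1-\delta/2$, we have $\mathsf E[\beta_l^2u\,\ind\{\lev=l\}]\le CH\Psi_l$ for all $l\ge0$ and all finite $\mathcal K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:pot}, and fix any set $\mathcal K$ of $m$ episodes. Put
\[
y=b^0\ind\{\lev=0\},\qquad U=\mathsf E[y],\qquad X=\mathsf E[B\,\ind\{\lev\ne0\}].
\]
On level $0$ we have $B\le2b^0$. Elsewhere $b^0\le\tau_0$ and $B\le2\tau_0$. Unrolling \eqref{eq:sandwich} along the greedy policy gives
\begin{equation}\label{eq:decomp}
\sum_{k\in\mathcal K}\Delta_k\le2\,\mathsf E[B]\le4U+2X.
\end{equation}

\emph{Total variance.} At the greedy action, \eqref{eq:sandwich} gives $V_h-\check V_h\le\PP_h(V_{h+1}-\check V_{h+1})+6\tau_0+6y$. Also $\bar V_h\le V_h+2H\tau_0$ by the clipping in the algorithm. Hence
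\[
0\le D_{k,h+1}(s_{h+1}^k)\le8H\tau_0+6\,\EE_k\Big[\sum_{h'>h}y_{k,h'}\,\Big|\,s_{h+1}^k\Big].
\]
If $a,b\ge0$ and $0\le D\le\min\{H,a+b\}$, then $D^2\le2a^2+2Hb$. Therefore
\[
\mathsf E[\PP D^2]\le128mH^3\tau_0^2+12H^2U.
\]
Next, $\VV\bar V\le2\VV V^*+2\PP D^2$, and $\mathsf E[\VV V^*]\le2mH^2$ by Lemma~\ref{lem:ltv}. Using \eqref{eq:valid} and $qH\tau_0^2\le1$, we obtain
\begin{equation}\label{eq:var}
\mathsf E[\sigma^2\ind\{\lev=0\}]\le CH^2(m+U),\qquad \mathsf E[\sigma^2\ind\{\lev\ne0\}]\le CH^2(m+qU).
\end{equation}

\emph{Level $0$.} The first inequality of \eqref{eq:l0}, Cauchy--Schwarz, \eqref{eq:var} and Lemma~\ref{lem:pot} give $U\le C\sqrt{H^3\Psi_0(m+U)}$. The second inequality of \eqref{eq:l0} gives $U\le CqH^3\Psi_0$. Together they imply
\begin{equation}\label{eq:U}
U\le CH^3\Psi_0+C\min\big\{\sqrt{mH^3\Psi_0},\ qH^3\Psi_0\big\}.
\end{equation}

\emph{The other levels.} Fix $l_*\ge1$. Discarded pairs contribute at most $\sum_k2Hk^{-2}\le4H$ to $X$. Finite levels above $l_*$ contribute at most $2mH\tau_{l_*}$. For the levels $1,\dots,l_*$ we use \eqref{eq:l1}, Cauchy--Schwarz, \eqref{eq:var}, Lemma~\ref{lem:pot} and $\sum_{l=1}^{l_*}\Psi_l\le2\Psi_{l_*}$. These levels contribute at most
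\[
C\sqrt{H^3\Psi_{l_*}(m+qU)}\le C\big(\sqrt{mH^3\Psi_{l_*}}+qH^3\Psi_{l_*}+U\big).
\]
With \eqref{eq:decomp} and \eqref{eq:U}, this yields
\begin{equation}\label{eq:master}
\sum_{k\in\mathcal K}\Delta_k\le4mH\tau_{l_*}+C\Big(\sqrt{mH^3\Psi_{l_*}}+qH^3\Psi_{l_*}+H^3\Psi_0+\min\big\{\sqrt{mH^3\Psi_0},\,qH^3\Psi_0\big\}\Big).
\end{equation}

\emph{Counting.} Let every episode in $\mathcal K$ have $\Delta_k>\epsilon$, and let $l_*\ge1$ be least with $\tau_{l_*}\le\epsilon/(8H)$. The left side of \eqref{eq:master} is at least $m\epsilon$, and the first term on the right is at most $m\epsilon/2$. Hence
\[
m\le C\Big(\frac{H^3\Psi_{l_*}}{\epsilon^2}+\frac{qH^3\Psi_{l_*}+H^3\Psi_0}\epsilon+\min\Big\{\frac{H^3\Psi_0}{\epsilon^2},\frac{qH^3\Psi_0}\epsilon\Big\}\Big).
\]
Since $\mathcal K$ was arbitrary, the same bound holds for $N_\epsilon$. By minimality,
\[
\log(1/\tau_{l_*})\le2\max\{\log(1/\tau_0),\log(8H/\epsilon)\}\le CL_\epsilon.
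\]
Thus $\Psi_{l_*}\le CdL_\epsilon(d+\log(HL_\epsilon/\delta))\le Cd^2\chi^2$. Substituting the values of $q$ and $\Psi_0$ gives \eqref{eq:main}.

For $\epsilon\le\epsilon_0$ we have $L_\epsilon\le2\log(1/\epsilon)$. The function $\epsilon\mapsto\epsilon\chi^5$ is increasing because $\chi\ge5$, and $\chi\le9\iota$ at $\epsilon_0$. So $d^4H^5\chi^5/\epsilon\le Cd^2H^3/\epsilon^2$, which proves \eqref{eq:small}. The regret bound in Remark~\ref{rem:regret} is \eqref{eq:master} with $\mathcal K=[K]$ and the least $l_*\ge1$ such that $\tau_{l_*}\le1/K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $n=\lfloor d/96\rfloor$ and $J_*=\lfloor\frac12\log_4(1/\epsilon)\rfloor\ge cL$. The instances have $m$ active stages and $J$ scales, where
\begin{equation}\label{eq:config}
(m,J)=(\lfloor H/2\rfloor,\min\{n,J_*\})\qquad\text{or}\qquad(m,J)=(1,J_*).
\end{equation}
For both choices we prove
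\[
f\ge cJmn^2H^2/\epsilon^2\qquad\text{and}\qquad f\ge cJmnH^2\log(1/\delta)/\epsilon^2.
\]
We then prove $f\ge cdH^2L\log L/\epsilon^2$. These bounds together give the theorem.

\subsection{The instances}
There are two absorbing states $s^+,s^-$. The other states are pairs $(j,\mathbf c)$ with $j\in[J]$ and $\mathbf c\in[-1,1]^n\cap4^{-J}\mathbb Z^n$. The reward is $1$ in $s^+$ at stages $h>m$, and $0$ otherwise. An action is a triple $a=(p_a,\mathbf v_a,o_a)\in[0,1]\times[-1,1]^n\times[0,1]$. The action sets and the number $\alpha>0$ chosen below satisfy
\begin{equation}\label{eq:ok}
\alpha(2\cdot4^J\|\mathbf v_a\|_1+o_a)\le p_a/4,
\end{equation}
as one checks from $4^J\le\epsilon^{-1/2}$.

An instance is given by vectors $\nu_h\in[-1,1]^n$ and centers $\mathbf c_{h,j}$ for $h\le m$. We put $\nu_h=0$ for $h>m$. At stage $h$, action $a$ leads from $(j,\mathbf c)$ to $s^\pm$ with probability $p_a/2\pm\zeta$, where the \emph{bias} is
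\[
\zeta=\alpha\big(4^j\langle\mathbf v_a,\nu_h-\mathbf c\rangle-o_a\big).
\]
The remaining probability $1-p_a$ goes to $(j,\mathbf c_{h+1,j})$ if $h<m$. It is split evenly between $s^+$ and $s^-$ if $h\ge m$.

This MDP is linear. Take $\phi(s^+,a)=\frac12(1,0,\dots,0)$, $\phi(s^-,a)=\frac12(0,1,0,\dots,0)$ and
\[
\phi((j,\mathbf c),a)=\tfrac12\big(0,\ 0,\ p_a,\ \alpha4^j\mathbf v_a,\ -\alpha(4^j\langle\mathbf v_a,\mathbf c\rangle+o_a),\ (1-p_a)\mathbf e_j\big).
\]
When $m=1$, the last block is replaced by the single coordinate $1-p_a$. These features do not depend on the instance, and they have norm at most $1$ by \eqref{eq:ok}. They use at most $2n+4\le d/16$ coordinates, and the measure attached to each coordinate has total variation at most $4$. Padding with zeros gives Assumption~\ref{as}.

\emph{Phase $j$} consists of $T$ episodes that start in $(j,\mathbf c_{1,j})$. The phases are run in increasing order, and all later episodes start in $s^-$. Suppose that a policy takes actions $a_1,\dots,a_m$ at the states $(j,\mathbf c_{h,j})$, with biases $\zeta_h$. Its value is
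\begin{equation}\label{eq:value}
(H-m)\Big(\frac12+\sum_{h\le m}\zeta_h\prod_{i<h}(1-p_{a_i})\Big),\qquad\text{where }H-m\ge H/2.
\end{equation}
By \eqref{eq:ok}, both $s^+$ and $s^-$ have probability at least $p_a/4$. Since $\mathrm{KL}\le\chi^2$, two transition laws that differ only in their biases $\zeta,\zeta'$ have divergence at most
\begin{equation}\label{eq:kl}
8(\zeta-\zeta')^2/p_a.
\end{equation}

\subsection{The term $d^2$}
Use the actions $(1/m,\mathbf v,0)$ with $\mathbf v\in\{\pm1\}^n$, and let $\alpha=41\epsilon/(mnH)$ and $T=\lfloor1/(70m\alpha^2)\rfloor\ge1$. Draw independent uniform sign vectors $\xi_{h,j}\in\{\pm1\}^n$, and set
\[
\nu_h=\sum_{j\le J}4^{-j}\xi_{h,j},\qquad \mathbf c_{h,j}=\sum_{j'<j}4^{-j'}\xi_{h,j'}.
\]
The coordinates of $4^j(\nu_h-\mathbf c_{h,j})$ have the signs of $\xi_{h,j}$ and magnitude at least $2/3$. Also $(1-1/m)^{m-1}\ge1/e$. By \eqref{eq:value}, each coordinate in which $\mathbf v_{a_h}$ differs from $\xi_{h,j}$ adds at least $H\alpha/5$ to the gap in phase $j$. So the gap exceeds $\epsilon$ if at least $mn/8$ coordinates are wrong.

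Flip one coordinate of $\xi_{h,j}$. This leaves the centers of all phases $j'\le j$ unchanged. In phase $j'$ it changes only the bias at stage $h$, by $2\alpha4^{j'-j}$. By \eqref{eq:kl} and the chain rule, the two laws of the history up to the end of phase $j$ have divergence at most $35m\alpha^2T\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence in every episode each coordinate is wrong with probability at least $1/4$.

A variable $Y\in[0,1]$ with $\EE Y\ge2t>0$ satisfies $\Pr(Y\ge t)>t$. Applied to the fraction of wrong coordinates, this shows that each episode has gap above $\epsilon$ with probability at least $1/8$. Applied to the fraction of such episodes, it gives $\Pr(N_\epsilon\ge JT/16)>1/16\ge\delta$. This inequality holds for at least one instance, so $f\ge JT/16\ge cJmn^2H^2/\epsilon^2$.

\subsection{The term $d\log(1/\delta)$}
Use the action \emph{wait} $=(0,0,0)$ and the \emph{bets} $(1,\mathbf e_i,1/2)$ for $i\in[n]$. Let $\alpha=5\epsilon/H$ and $T=\lfloor2f\rfloor+1$, and let all centers be zero. The null instance has $\nu\equiv0$. The alternative $(j,h,i)$ has $\nu_h=4^{-j}\mathbf e_i$ and $\nu_{h'}=0$ for $h'\ne h$. Denote their laws by $P_0$ and $P_{j,h,i}$.

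By \eqref{eq:value}, an episode with a bet has gap at least $5\epsilon/4$ under the null. Under the alternative $(j,h,i)$, an episode of phase $j$ without a bet has gap at least $5\epsilon/4$.

For $R\ge0$, let $A_j$ be the event that at most $R$ bets are placed in phases $1,\dots,j$. We claim that, for any algorithm,
\begin{equation}\label{eq:test}
P_0(A_J)\ge\frac12\quad\Longrightarrow\quad\frac1{Jmn}\sum_{j,h,i}P_{j,h,i}(A_j)\ge\frac14\exp\Big(-\frac{18\alpha^2R}{Jmn}\Big).
\end{equation}
To see this, stop the history at the end of phase $j$, or when bet number $\lfloor R\rfloor+1$ is placed and before its outcome is seen, whichever comes first. The stopped history determines $A_j$. Let $K_{j,h,i}=\mathrm{KL}(P_0\|P_{j,h,i})$ for this history. Only bets on $\mathbf e_i$ at stage $h$ contribute to it. By \eqref{eq:kl}, such a bet in phase $j'\le j$ contributes at most $8\alpha^216^{j'-j}$. At most $R$ outcomes are seen, so $\sum_{j,h,i}K_{j,h,i}\le9\alpha^2R$. Since $P_0(A_j)\ge1/2$, data processing gives
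\[
K_{j,h,i}\ge\tfrac12\log(1/P_{j,h,i}(A_j))-\log2.
\]
Thus $P_{j,h,i}(A_j)\ge\frac14e^{-2K_{j,h,i}}$, and Jensen's inequality proves \eqref{eq:test}.

Now take $R=f$. The PAC property gives $P_0(A_J)\ge1-\delta$. It also gives $P_{j,h,i}(A_j)\le\delta$, because $T-f>f$. By \eqref{eq:test},
\[
f\ge\frac{Jmn}{18\alpha^2}\log\frac1{4\delta}\ge\frac{cJmnH^2}{\epsilon^2}\log\frac1\delta .
\]

\subsection{The term $d\log L$}
Keep the actions, $\alpha$ and $T$ of the previous subsection. Take $(m,J)=(1,J_*)$ and $M=\lfloor\sqrt{J/2}\rfloor$. We may assume that $M\ge\max\{n,M_0\}$ for a large absolute constant $M_0$. Otherwise $\log L\le Cd$, and the bound with $d^2$ already suffices. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
f\le\frac{nM^2\log M}{1152\,\alpha^2}.
\end{equation}

For $b\in[M]$, \emph{block $b$} consists of the phases $2M(b-1)+1,\dots,2M(b-1)+M$. All other phases are skipped. Independently for each block, let $\nu^{(b)}=0$ with probability $1/2$. Otherwise let $\nu^{(b)}=4^{-j}\mathbf e_i$, with $j$ uniform in the block and $i$ uniform in $[n]$. Set $\nu_1=\sum_b\nu^{(b)}$, and use the center $\sum_{b'<b}\nu^{(b')}$ throughout block $b$.

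In block $b$, the vectors of later blocks shift each bias by at most $\alpha4^{-M}$. So the gap still exceeds $\epsilon$ for a bet when $\nu^{(b)}=0$, and for waiting in phase $j$ when $\nu^{(b)}=4^{-j}\mathbf e_i$. Let $R=32f/M\le f$, and define two events.
\begin{itemize}
\item $E_b$: $\nu^{(b)}=0$, and block $b$ contains more than $R$ bets.
\item $F_b$: $\nu^{(b)}=4^{-j}\mathbf e_i$ for some $j,i$, and block $b$ contains at most $R$ bets up to the end of phase $j$.
\end{itemize}
If some $F_b$ occurs, or if at least $M/32$ of the $E_b$ occur, then $N_\epsilon>f$.

Consider the ideal experiment in which the shifts from later blocks are removed. There are $M^2T$ episodes, and $\alpha^2T\le M^4$ by \eqref{eq:contra}. By \eqref{eq:kl}, the ideal and true joint laws of instance and history have divergence at most $8M^616^{-M}$. Their total variation distance is therefore at most $1/4$.

In the ideal experiment, $\nu^{(b)}$ is independent of the earlier blocks and their vectors. Condition on these, and apply \eqref{eq:test} to the $M$ phases of block $b$. Either $E_b$ has conditional probability at least $1/4$, or $F_b$ has conditional probability at least
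\[
\tfrac18\exp\big(-18\alpha^2R/(Mn)\big)\ge\tfrac18M^{-1/2}.
\]
On every history, one of these two cases holds for at least $M/2$ blocks. Apply Lemma~\ref{lem:mult} with $p=1/8$ to each of the two sequences of indicators. With probability at least $3/4$,
\[
\sum_b\ind_{E_b}\ge\frac M{16}-\log8\ge\frac M{32}\qquad\text{or}\qquad\sum_b\ind_{F_b}\ge\frac{\sqrt M}{32}-\log8>0 .
\]
In the true experiment this has probability at least $1/2$. So some instance has $\Pr(N_\epsilon>f)\ge1/2$, a contradiction. Hence \eqref{eq:contra} fails, and $f\ge cdH^2L\log L/\epsilon^2$. \qed

\section{Proof of Lemma~\ref{lem:forget}}

By \eqref{eq:forget},
\begin{equation}\label{eq:rec}
\Sigma_t=\gamma_t(\Sigma_{t-1}+x_tx_t^\top)+(1-\gamma_t)\lambda I,\qquad S_t=\gamma_t(S_{t-1}+\xi_tx_t).
\end{equation}
So step $t$ increases $\log\det\Sigma_t$ by at least $\log(1+u_t)+d\log\gamma_t\ge u_t\log2-u_t/3\ge u_t/3$. Since $\operatorname{tr}\Sigma_N\le d\lambda+N$, part (a) follows, with or without forgetting.

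For (b) and (c) we use the one-step expansion of \cite{dani} and keep its negative term. In case (c), divide $\xi_t$ by $v+\rho\sqrt z$. Then $\EE[\xi_t^2|\mathcal F_{t-1}]\le1$ and $|\xi_t|\sqrt{u_t}\le z^{-1/2}$. In both cases it remains to bound the probability that $Z_t=\|S_t\|^2_{\Sigma_t^{-1}}$ ever exceeds $z$.

Condition on $\mathcal F_{t-1}$, and suppose that $Z=Z_{t-1}\le z$. Drop the index $t$, and put $a=x_t^\top\Sigma_{t-1}^{-1}S_{t-1}$, so that $|a|\le\sqrt{uz}$. By \eqref{eq:rec} and the Sherman--Morrison formula,
\[
Z_t\le\gamma Z',\qquad Z'=Z-\frac{a^2}{1+u}+8Y,\qquad Y=\frac{2a\xi+u\xi^2}{8(1+u)}.
\]
We claim that
\begin{equation}\label{eq:mgf}
\EE e^Y\le\exp\Big(\frac{a^2}{8(1+u)}+\frac u4\Big).
\end{equation}
In case (b), Cauchy--Schwarz and the bound $\EE e^{s\xi^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$ give
\[
\EE e^Y\le\exp\Big(\frac{a^2}{16(1+u)^2}\Big)(1-u/2)^{-1/4}.
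\]
This implies \eqref{eq:mgf}, since $u\le1$. In case (c) we have $|a\xi|\le1$ and $u\xi^2\le1$, so $|Y|\le1$. Moreover $\EE Y\le u/8$ and $\EE Y^2\le a^2/(8(1+u))+u/32$. Now \eqref{eq:mgf} follows from $e^Y\le1+Y+Y^2$.

By \eqref{eq:mgf} and Jensen's inequality,
\begin{equation}\label{eq:drift}
\EE e^{Z_t/8}\le\big(\EE e^{Z'/8}\big)^\gamma\le e^{\gamma(Z+2u)/8}.
\end{equation}
If $Z\ge8d$, then $\gamma(Z+2u)\le Z-uZ/(4d)+2u\le Z$. If $Z<8d$, then $e^{(Z+2u)/8}\le e^{Z/8}+e^du$. In either case $\EE e^{Z_t/8}\le e^{Z/8}+e^du$.

Let $t_*$ be the first time at which $Z_t>z$. Summing the last inequality gives $\EE e^{Z_{t\wedge t_*}/8}\le1+e^d\Gamma$ for every $t$. Hence $\Pr(t_*<\infty)\le(1+\Gamma)e^{d-z/8}\le p$.

If $\gamma_t\equiv1$, then \eqref{eq:drift} shows that $\exp((Z_t-2\sum_{i\le t}u_i)/8)$, stopped at $t_*$, is a supermartingale. Thus $\Pr(t_*<\infty)\le e^{(2\Gamma-z)/8}\le p$. \qed

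\section{Proofs of the Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

We use throughout that $C_0,d,H,\iota,q\le1/\tau_0$, that $\beta_l\le\tau_l^{-C}$, and that $\log(1/\tau_0)\le3\iota$.

\subsection{Proof of Lemma~\ref{lem:levels}}
Suppose that $\Sigma^0\preceq G^0$ before Line~\ref{ln:rank}. Then $(\Sigma^0)^{-1/2}G^0(\Sigma^0)^{-1/2}\succeq I+\mathbf e\mathbf e^\top$. So the step preserves $\Sigma^0\preceq G^0$, and it doubles $\det\Sigma^0$. The loop therefore ends, with $\Sigma^0\preceq G^0\preceq2\Sigma^0$.

On level $0$, this and \eqref{eq:sigma} give
\[
3\beta_0\sigma\sqrt u\le b^0\le5\beta_0\sigma\sqrt u,\qquad 2Hb^0\le\sigma^2\le3H^2+2Hb^0\le5H^2b^0/\tau_0 .
\]
These imply \eqref{eq:l0}. They also give $u=(\sqrt u/\sigma)\|\phi\|_{(G^0)^{-1}}\le2H\sqrt d/(6H\beta_0)\le1$. Since $b^0>\tau_0$, the second inequality of \eqref{eq:l0} gives $u\ge\tau_0^C$.

On level $l\ge1$, the definition of $\bar\sigma$ gives
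\[
3\beta_l\sigma\sqrt u=\min\{b^l,\tau_0\}\in(\tau_l,\tau_0].
\]
Also $B\le2\min\{\tau_{l-1},b^l\}$ and $H\le\sigma^2\le5qH^2$. These imply \eqref{eq:l1} and $\tau_l^C\le u\le1$.

Each level runs \eqref{eq:forget} on the inputs $\phi/\bar\sigma$, with no forgetting on level $0$. If it holds $N$ samples, Lemma~\ref{lem:forget}(a) gives $N\tau_l^C\le3d\log(1+N/\lambda)\le3d\sqrt{N/\lambda}$. Hence $N\le\tau_l^{-C}$. A second application of part (a) gives the bound $\Gamma_l$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
By Lemma~\ref{lem:levels}, $\log\det(G_h^0/\lambda)\le Cd\iota$. So each stage makes at most $Cd\iota$ rank-one steps, and there are at most $CdH\iota$ refreshes. The functions $\bar Q_h,\check Q_h,b_h^0$ are determined by two kinds of data:
\begin{itemize}
\item the list of vectors $\mathbf v$ added at stage $h$;
\item for each refresh, two regression vectors and the length of that list at the time.
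\end{itemize}
This amounts to at most $Cd^2H\iota$ real parameters, each bounded by $\tau_0^{-C}$, and at most $\exp(CdH\iota^2)$ choices of discrete data.

Let $l_j$ be the least $l$ with $2^l\ge j+1$. Then $l_j\le j$ and $\tau_0^{2j}\le\tau_{l_j}\le\tau_0^{j+1}$. If $n_k>l_j$, then replacing $n_k$ by $l_j$ in \eqref{eq:bonus} turns $B_h$ into $\max\{B_h,2\tau_{l_j}\}$. This changes $V_h$ by at most $2\tau_0^{j+1}$. After the replacement, the only further data needed for $Q_h$ are $\min\{n_k,l_j\}$, the vector $w_h$, and the matrices $\Sigma_h^1,\dots,\Sigma_h^{l_j}$. These add at most $2jd^2$ real parameters, each bounded by $\tau_0^{-Cj}$.

For $\Sigma,\Sigma'\succeq\lambda I$ we have
\[
\big|\|\phi\|_{\Sigma^{-1}}-\|\phi\|_{\Sigma'^{-1}}\big|\le\lambda^{-1}\|\Sigma-\Sigma'\|^{1/2}.
\]
Minima, maxima and clipping are $1$-Lipschitz in the supremum norm. Divide the parameter space into cells of side $\tau_0^{Cj}$, with $C$ large enough. Two functions of the same type with the same discrete data and the same cell then differ by at most $\tau_0^j$. Choosing one member of $\mathcal V$ from each occupied class gives
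\[
\log|\mathcal N_j|\le C(d^2H\iota+jd^2)\,j\iota\le Cdqj^2. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:conf}}
\emph{The event.} Fix a stage $h$. For a bounded function $g$, let
\[
S_k^l(g)=\sum_{i\in\mathcal C_{k,h}^l}\omega_i\phi_i\big(g(s_{h+1}^i)-\PP_hg(s_h^i,a_h^i)\big),
\]
with the weights in force in episode $k$. We measure this vector in the norm of $(G_{k,h}^l)^{-1}$, written $\|\cdot\|$. Let $S_k^l(g;v)$ be the same sum restricted to those $i$ with $\VV_hg\le v^2\sigma_{i,h}^2$ at $(s_h^i,a_h^i)$.

For a fixed $g$, this condition, the level and the weight are all known before $s_{h+1}^i$ is drawn. So Lemma~\ref{lem:forget}(c) applies to $S_k^l(g;v)$, with inputs $\phi_i/\bar\sigma_i$, variance parameter $v$ and $\Gamma=\Gamma_l$. By Lemma~\ref{lem:levels}, we may take $\rho=\|g\|_\infty/(H\beta_0)$ on level $0$, and $\rho=\tau_0\|g\|_\infty/(H\beta_l)$ on level $l\ge1$.

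For level $0$, let $\mathcal G=\{V,\ V^2/H,\ (V-V')^2/H:V,V'\in\mathcal V\}$. We always have $\|S_k^0(g)\|\le\tau_0^{-C}\|g\|_\infty$. Hence Lemma~\ref{lem:cover}, with a constant $j$, gives a set $\mathcal G'\subseteq\mathcal G$ with $\log|\mathcal G'|\le Cz_0$ and the following property. Every $g\in\mathcal G$ has some $g'\in\mathcal G'$ with $\|g-g'\|_\infty\le1$ and $\|S_k^0(g-g')\|\le1$. Apply Lemma~\ref{lem:forget}(c) without forgetting, with $z=Cz_0$. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:e0}
\|S_k^0(g';5)\|\le C\sqrt{z_0}\qquad\text{for all }k,\ h\text{ and }g'\in\mathcal G'.
\end{equation}

For the levels $l\ge1$, we claim that with probability at least $1-\delta/4$, for all $k,h,l$ and $j\ge1$,
\begin{align}
\|S_k^l(V_{h+1}^*;2)\|&\le C\sqrt{z_l},\label{eq:e1}\\
\|S_k^l(f-V_{h+1}^*;2/\sqrt q)\|&\le C\sqrt{z_l}&&\text{for }f\in\mathcal N_1,\label{eq:e2}\\
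\|S_k^l(f'-f)\|&\le Cj^2\tau_0^{j-1}\sqrt{z_l}&&\text{for }f\in\mathcal N_j,\ f'\in\mathcal N_{j+1},\ \|f'-f\|_\infty\le2\tau_0^j.\label{eq:e3}
\end{align}
Give each pair $(h,l)$ the failure probability $\delta2^{-l}/(4H)$. Spend a quarter of it on \eqref{eq:e1}, a quarter on \eqref{eq:e2}, and a fraction $2^{-j-1}$ on the $j$-th family in \eqref{eq:e3}. We have $z_l\ge d$ and $l+\log(1+\Gamma_l)+\log(H/\delta)\le Cz_l$. By Lemma~\ref{lem:cover}, we may therefore take $z=Cz_l$, $z=Cqz_l$ and $z=Cqj^2z_l$ in the three cases. In \eqref{eq:e3} we use $v=2\tau_0^j$, for which the restriction removes no sample. The three bounds now follow from the expression $v\sqrt z+\rho z$, because $q\tau_0\le1$ and $\beta_l\ge\sqrt{z_l}$.

\medskip\emph{The induction.} Assume \eqref{eq:e0}--\eqref{eq:e3}. We argue backwards in $h$ and omit the stage indices. The hypothesis is that $\check V_k\le V^*\le V_k$ at stage $h+1$ for all $k$, which is trivial at $H+1$. By construction $V_k\le\bar V_k$, the sequence $\bar V_k$ is nonincreasing, and $\check V_k$ is nondecreasing. Hence
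\begin{equation}\label{eq:bracket}
\check V_i\le f\le\bar V_i\qquad\text{for all }i\le k\text{ and }f\in\{\check V_k,V^*,V_k,\bar V_k\}.
\end{equation}
Let $w^\circ(f)=\mu_h+\int f\,d\theta_h$. Its norm is at most $2H\sqrt d=\lambda^{-1/2}$. Since $w^l(f)-w^\circ(f)=(G^l)^{-1}(S_k^l(f)-\lambda w^\circ(f))$,
\begin{equation}\label{eq:ridge}
\|w^l(f)-w^\circ(f)\|_{G^l}\le\|S_k^l(f)\|+1.
\end{equation}
The same bound holds for the regression without rewards that defines $\hat\PP_h$.

\medskip\emph{Level $0$ and the weights.} We prove \eqref{eq:valid} by induction on $k$. Suppose that it holds for all $i<k$. For $f$ as in \eqref{eq:bracket},
\begin{equation}\label{eq:vf}
\VV f\le2\VV\bar V_i+2\PP D_i^2\le4\sigma_i^2.
\end{equation}
Also $\VV(f^2/H)\le4\VV f\le16\sigma_i^2$ and $\VV(D_k^2/H)\le\PP D_i^2\le2\sigma_i^2$. Let $g$ be one of $\check V_k$, $V_k$, $\bar V_k$, $\bar V_k^2/H$ and $D_k^2/H$. Its approximant satisfies $\VV g'\le(4\sigma_i+1)^2\le25\sigma_i^2$, so $S_k^0(g';5)=S_k^0(g')$. For large $C_0$, \eqref{eq:e0} and \eqref{eq:ridge} now give
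\begin{equation}\label{eq:c0}
\|w^0(g)-w^\circ(g)\|_{\Sigma^0}\le\beta_0,\qquad|\hat\PP g-\PP g|\le b^0/3.
\end{equation}
Thus the third term of \eqref{eq:sigma} is within $Hb^0$ of $\VV\bar V_k$. The fourth is within $\kappa Hb^0/3\le(H+Hb^0)/3$ of $\kappa\PP D_k^2$. This proves \eqref{eq:valid} for $k$.

At a refresh, \eqref{eq:c0} places the new upper estimate between $Q^*$ and $\TT\bar V_k+2b^0$. It places the new lower estimate between $\TT\check V_k-2b^0$ and $Q^*$. None of $\bar Q,\check Q,b^0$ changes between refreshes, at any stage. Therefore, for all $k$,
\begin{equation}\label{eq:coarse}
\TT\check V_k-2b_k^0\le\check Q_k\le Q^*\le\bar Q_k\le\TT\bar V_k+2b_k^0.
\end{equation}

\emph{Levels $l\ge1$.} Choose $f_j\in\mathcal N_j$ within $\tau_0^j$ of $V_k$. Then
\[
V_k=V^*+(f_1-V^*)+\sum_{j\ge1}(f_{j+1}-f_j),
\]
and the series converges uniformly. Let $i\in\mathcal C_{k,h}^l$. We have $\VV V^*\le4\sigma_i^2$ by \eqref{eq:vf}. By \eqref{eq:bracket}, $|f_1-V^*|\le D_i+\tau_0$. Since $\kappa=q$ at this sample,
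\[
\VV(f_1-V^*)\le2\PP D_i^2+2\tau_0^2\le2\varsigma_i^2/q\le4\sigma_i^2/q .
\]
So the restrictions in \eqref{eq:e1} and \eqref{eq:e2} remove no sample. Summing \eqref{eq:e1}--\eqref{eq:e3} gives $\|S_k^l(V_k)\|\le C\sqrt{z_l}\le\beta_l-1$ for large $C_0$.

\medskip\emph{Merging the levels.} By the last bound, \eqref{eq:ridge} and \eqref{eq:c0}, we have $F(w^\circ(V_k))\le1$. Hence $F(w_h)\le2$, and $\|w_h-w^\circ(V_k)\|_{\Sigma^l}\le3\beta_l$ for every $l\le n_k$. It follows that
\[
|\phi^\top w_h-\TT V_k|\le\min_{l\le n_k}b^l\le B.
\]
To verify the last inequality, let $l\le n_k$ be the first level with $b^l>2\tau_l$. Then $b^l\le2(b^l-\tau_l)$, and $b^{l-1}\le2\tau_{l-1}$ if $l\ge1$. If there is no such level, then $b^{n_k}\le2\tau_{n_k}$.

Consequently $Q_k\ge\min\{\bar Q_k,\TT V_k\}\ge Q^*$. For the upper bound, note that $Q_k\le\max\{\phi^\top w_h+B,\ \bar Q_k-\eta_h,\ 0\}$. The first and third entries are at most $\TT V_k+2B$. For the second, \eqref{eq:coarse} and $\bar V_{k,h+1}\le V_{k,h+1}+\eta_{h+1}$ give
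\[
\bar Q_k-\eta_h\le\TT V_k+2(b^0-\tau_0)\le\TT V_k+B.
\]
This proves \eqref{eq:sandwich} at stage $h$, and with it the induction hypothesis for stage $h$. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}
Let $X_k^l=\sum_h\beta_l^2u_{k,h}\ind\{\lev_{k,h}=l\}$, evaluated along episode $k$. By Lemma~\ref{lem:levels}, $\sum_kX_k^l\le H\beta_l^2\Gamma_l$. Also $X_k^0\le H\beta_0^2$, and $X_k^l\le1$ for $l\ge1$. Apply Lemma~\ref{lem:mult} with $p=\delta2^{-l-2}$. We obtain
\begin{align*}
\sum_k\EE_kX_k^0&\le2H\beta_0^2\big(\Gamma_0+\log(4/\delta)\big)\le CH\Psi_0,\\
\sum_k\EE_kX_k^l&\le2H\beta_l^2\Gamma_l+2\log(2^{l+2}/\delta)\le CH\Psi_l\qquad(l\ge1).
\end{align*}
The failure probabilities sum to $\delta/2$. All terms are nonnegative, so the bounds hold for every subset of episodes. \qed

\section{Auxiliary Lemmas}

Both facts below are standard.

\begin{lemma}\label{lem:mult}
Let $X_k\in[0,\bar X]$ be adapted to $(\mathcal F_k)$. With probability at least $1-p$, for all $K$,
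\[
\sum_{k\le K}\EE[X_k|\mathcal F_{k-1}]\le2\sum_{k\le K}X_k+2\bar X\log(1/p).
\]
\end{lemma}
\begin{proof}
Rescale so that $\bar X=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le K}(\frac12\EE[X_k|\mathcal F_{k-1}]-X_k)\big)$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

\begin{lemma}\label{lem:ltv}
For every policy and initial state, $\EE\sum_h\VV_hV_{h+1}^*(s_h,a_h)\le2H^2$.
\end{lemma}
\begin{proof}
Let $g_h=V_h^*(s_h)-\PP_hV_{h+1}^*(s_h,a_h)\ge0$. Then $\EE\sum_hg_h=V_1^*(s_1)\le H$. Shifting the index in the second moments gives
\[
\EE\sum_h\VV_hV_{h+1}^*\le\EE\sum_h\big[V_h^*(s_h)^2-(\PP_hV_{h+1}^*)^2\big]\le2H\,\EE\sum_hg_h\le2H^2. \qedhere
\]
\end{proof}

\end{document}
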